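# Rare event simulation on convex sets: the exact dimension-free convergence exponent of shaking with rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shaking with rejection, also known as the preconditioned Crank–Nicolson chain, converges geometrically in finite dimension when its acceptance rate is bounded below. We determine how much of this can hold uniformly in the dimension when the rare set is convex. For $\rho\in(0,1)$, let
$$\kappa=\frac{1+\sqrt{1-\rho^2}}{1-\sqrt{1-\rho^2}}.$$
From lognormal baskets we build one convex set in infinite dimension on which, for every constant shaking parameter $\rho$, stationary correlations decay no faster than $n^{-\kappa-o(1)}$. Conversely, for shaking parameters in $[0,\rho]$, stationary correlations of bounded functions are at most $n^{-\kappa+o(1)}$, uniformly over all dimensions and all convex sets of a given probability. As a result, the Parallel One-Path estimator with convex levels is asymptotically normal at rate $\sqrt N$ in any dimension, although the $q$-th moment of its error need not be $O(N^{-q/2})$ when $q>2\kappa$. The upper bound comes from a Brunn–Minkowski form of reverse hypercontractivity with optimal constant.

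**Key words:** Rare event, shaking transformation, preconditioned Crank–Nicolson, polynomial ergodicity, convex sets, Föllmer drift, basket options

**AMS subject classifications:** 65C05, 65C40, 60G15, 60E15

## 1 Introduction

A loss in a financial model is usually a function of many Gaussian factors. Their number grows with the size of the portfolio and with the monitoring frequency, and it is infinite in continuous time. Error bounds for a rare event method are therefore most useful when they do not depend on it.

The Parallel One-Path (POP) method of Gobet and Liu [GL15] is defined in any dimension. It samples a Gaussian law conditioned on a set $A$ by *shaking* the current state and rejecting the moves that leave $A$. Agarwal, De Marco, Gobet and Liu [ADGL17, Theorem 8] proved that the bias of this chain decays geometrically, and that its time averages converge at rate $\sqrt N$ in every $\mathbf L_q$. They assume finite dimension and an acceptance probability bounded below on $A$, and they leave the infinite-dimensional case open. We show that neither conclusion extends to infinite dimension, even for convex sets, and we find the best exponents that do.

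### 1.1 Convex Rare Events in Finance

In this paper, convexity always refers to the Gaussian factors. The following events are convex.

- A basket of lognormal assets with positive weights ends below a strike, as in the numerical example of [ADGL17, Section 3.4].
- The time average of a Black–Scholes price ends below a strike.
- A Gaussian path, for instance a fractional Brownian motion, stays between two barriers.

Convex sets appear to be the most favourable case. In finite dimension and with a constant shaking parameter in $[0,1)$, they always satisfy the acceptance condition of [ADGL17] (see Section 2.3). Moreover, the experiments of [ADGL18] found no deterioration as the dimension grows.

### 1.2 Convergence Results in Literature

In Bayesian computation, shaking with a Metropolis step is the preconditioned Crank–Nicolson (pCN) algorithm [CRSW13]. Its dimension-free theory has relied on regularity of the potential. Hairer, Stuart and Vollmer [HSV14] obtain a spectral gap under Lipschitz and acceptance conditions, and Durmus, Fort and Moulines [DFM16] obtain subgeometric rates under weaker regularity. Andrieu, Lee, Power and Wang [ALPW24] give an explicit gap for smooth convex potentials. The closest result is that of Kim and Rao [KR26], who prove a dimension-independent gap for quasi-convex potentials that are locally bounded on a Hilbert space. A conditioning event has a potential with values $0$ and $+\infty$, which these results do not cover.

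We use two established principles. States with small acceptance probability obstruct geometric convergence [RT96], and weakened Poincaré inequalities give polynomial convergence [Lig91, ALPW23]. The problem is to find how much mass a convex set can place on states that are hard to leave.

The standard dimension-free tool for such a question is Borell's reverse hypercontractivity [Bor82, MOR+06]. It implies that two $\rho$-correlated standard Gaussian vectors fall in sets of probabilities $e^{-s^2/2}$ and $e^{-b^2/2}$, respectively, with probability at least
$$\exp\Big(-\frac{s^2+2\rho sb+b^2}{2(1-\rho^2)}\Big).\tag{1.1}$$
This bound makes no use of convexity, and its exponent explodes as $\rho\to1$.

### 1.3 Our Contributions

Theorem 1 gives a convex score function whose level sets defeat every constant shaking parameter $\rho\in(0,1)$. The slowly decorrelating function is the indicator of the next level set, which is the function that POP averages. Thus convexity alone does not give a spectral gap.

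Theorem 3 shows that this example has the worst possible exponent. It covers all Borel convex sets, and all bounded quasi-concave likelihoods, for nonnegative shaking parameters bounded away from $1$. It needs no regularity and no acceptance condition. Together, the two theorems identify, apart from the endpoints, which error moments keep the Monte Carlo rate and which integrability guarantees a finite asymptotic variance.

The main tool is Theorem 2. For a subset of a convex set, it replaces the coefficient $1/(2(1-\rho^2))$ of $s^2$ in (1.1) by the optimal value $1/(1+\sqrt{1-\rho^2})$, which stays below $1$. Its proof uses Föllmer's drift [Föl85], the method of combining drifts due to Borell [Bor00] and Lehec [Leh13], and the representation of correlated Gaussians by a branching Brownian path, as in Eldan [Eld15]. What we add is a way of sharing the drift between the common and the separate parts of the path that makes the cross terms cancel.

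Finally, Theorem 4 gives the exact worst-case exponent in fixed dimension when the shaking parameters are unequal, an option raised in [ADGL17, footnote 1]. Geometric convergence then already fails on a half-plane.

### 1.4 Organization

Section 2 states the main results. Section 3 applies them to the POP estimator, to baskets and to sensitivities, and Section 4 concludes. Appendix A contains the proofs.

## 2 Main Results

After choosing an orthonormal basis, an isonormal Gaussian process becomes a point of $E=\mathbb R^I$, with $I$ finite or countable, whose law is $\gamma=\mathcal N(0,1)^{\otimes I}$. All sets and functions are Borel. Fix $\rho\in(0,1)$ and set
$$\sigma:=\sqrt{1-\rho^2},\qquad \lambda:=\frac{\rho}{1+\sigma},\qquad \kappa:=\frac{1+\sigma}{1-\sigma}=\lambda^{-2}.$$
The shaker is
$$K(x,x')=\big(\rho_hx_h+\sqrt{1-\rho_h^2}\,x'_h\big)_{h\in I},\qquad\text{where throughout } 0\le\rho_h\le\rho .$$
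We call it *constant* if $\rho_h=\rho$ for all $h$. For independent $Y,X'\sim\gamma$, put $Y'=K(Y,X')$ and
$$J(S,T):=\mathbb P(Y\in S,\ Y'\in T).$$

Let $L:E\to[0,1]$ have positive integral, and let $\pi$ be the probability measure proportional to $L\gamma$. From a state $x$, the kernel $P$ proposes $y=K(x,X')$ and accepts it with probability $\min(1,L(y)/L(x))$. **Shaking with rejection on $A$ is the case $L=\mathbf 1_A$.**

The kernel $P$ is $\pi$-reversible. It is also a positive operator on $\mathbf L_2(\pi)$ (see [RU13]). Indeed, $\min(L(x),L(y))=\int_0^1\mathbf 1_{L(x)>t}\mathbf 1_{L(y)>t}\,dt$, the variables $Y,Y'$ are i.i.d. conditionally on a common Gaussian component, and rejections add a nonnegative diagonal term.

Let $(X_n)_{n\ge0}$ be the **stationary** chain with kernel $P$. Norms and scalar products of functions refer to $\pi$. We write $\mathcal E(f):=\langle f,(\mathrm{Id}-P)f\rangle$ and
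$$\Delta_n:=\sup_{f,g:E\to[0,1]}\big|\mathrm{Cov}(f(X_0),g(X_n))\big|,\qquad e_N(g):=\frac1N\sum_{i=0}^{N-1}g(X_i)-\pi(g).$$
Covariances also measure bias: if the chain starts from $\pi(\cdot\mid B)$, the bias of $g$ at time $n$ is $\mathrm{Cov}(\mathbf 1_B(X_0),g(X_n))/\pi(B)$.

### 2.1 A Convex Set with Polynomial Convergence

**Theorem 1.** *There is a convex lower semicontinuous function $\varphi:\mathbb R^{\mathbb N}\to(-\infty,\infty]$, which under $\gamma$ is a.s. finite and has an atomless law, with the following property. Take any $\rho\in(0,1)$ and any levels $a'<a$ with $\gamma(\varphi\le a')>0$. Set $A=\{\varphi\le a\}$, $A'=\{\varphi\le a'\}$ and $g=\mathbf 1_{A'}$. Then the constant shaker with rejection on $A$ satisfies, as $N\to\infty$:*

*(a) $\mathrm{Cov}(g(X_0),g(X_N))\ge N^{-\kappa-o(1)}$.*

*(b) $\mathbb P(X_0=\dots=X_N\notin A')\ge N^{-\kappa-o(1)}$. Hence $\mathbb E|e_N(g)|^q\ge N^{-\kappa-o(1)}$ for every $q>0$.*

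*(c) For every $r\in[2,1+1/\sigma)$, there is $f\in\mathbf L_r(\pi)$ with $\sup_NN\,\mathbb E[e_N(f)^2]=\infty$.*

Since the law of $\varphi$ is atomless, $\gamma(A)$ can be any number in $(0,1)$. Part (a) rules out an infinite-dimensional version of the geometric bound (2.17) of [ADGL17]. Part (b) does the same for their moment bound (2.16) when $q>2\kappa$.

### 2.2 A Gaussian Inequality and the Matching Upper Bound

**Theorem 2.** *Let $I$ be finite. Suppose that $\gamma(S)=e^{-s^2/2}$ and $\gamma(A)=e^{-b^2/2}$ with $s,b\ge0$, and that $M\supset\lambda S+(1-\lambda)A$. Then*
$$J(S,M)\ge\exp\Big(-\frac{(s+b)^2}{1+\sigma}\Big).\tag{2.1}$$
*Let $\delta=(\sqrt\lambda-\lambda)/3$ and $\eta=(3+b^2)/(\delta s)^2$. If $\eta<1$ and $\gamma(T)\le\gamma(S)^\lambda$, then*
$$J(S,M\setminus T)\ge\exp\Big(-\frac1{1-\eta}\Big[\frac{(s+b)^2}{1+\sigma}+\log2\Big]\Big).\tag{2.2}$$
*If $A$ is convex and $S\subset A$, both inequalities hold with $M=A$, also for infinite $I$.*

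Inequality (2.2) says that the chain can leave a small subset $S$ of a convex set while avoiding any prescribed set $T$, which may be much larger than $S$. This lets us bypass Cheeger's inequality, which would halve the exponent.

**Theorem 3.** *Assume that $\{L>t\}$ is convex for every $t$ and that $\int L\,d\gamma\ge\alpha>0$. The following bounds hold with constants $C$ that depend only on $\rho$, $\alpha$ and the exponents in the statement.*

*(a) For $1<p<1+\sigma$ and $f\in\mathbf L_2(\pi)$, we have $\|f-\pi(f)\|_p^2\le C\,\mathcal E(f)$.*

*(b) For $\kappa'<\kappa$ and $n\ge1$, we have $\Delta_n\le Cn^{-\kappa'}$.*

*(c) For $q\ge2$, $\kappa'<\kappa$ and $g:E\to[0,1]$, we have $\mathbb E|e_N(g)|^q\le CN^{-\min(q/2,\kappa')}$.*

*(d) For $1+1/\sigma<r<\infty$ and $g\in\mathbf L_r(\pi)$, we have $N\,\mathbb E[e_N(g)^2]\le C\|g\|_r^2$. Moreover, $\sqrt N e_N(g)$ converges in law to a centered Gaussian variable.*

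Table 2.1 lists the three thresholds given by Theorems 1 and 3. The first four values of $\rho$ appear in the experiments of [ADGL17].

| $\rho$ | 0.5 | 0.7 | 0.85 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| correlation exponent $\kappa$ | 13.93 | 6.00 | 3.23 | 2.55 | 1.33 |
| critical error moment $2\kappa$ | 27.86 | 11.99 | 6.45 | 5.09 | 2.66 |
| critical integrability $1+1/\sigma$ | 2.15 | 2.40 | 2.90 | 3.29 | 8.09 |

Table 2.1: *Worst-case thresholds over convex sets, rounded.*

**Remark 2.1.** The constant $1/(1+\sigma)$ in (2.1) cannot be lowered, even for constant shakers, convex $A=M$ and $S\subset A$. By Lemmas 2 and 3 below, there are such sets in finite dimensions with $\gamma(A)$ bounded below, $\gamma(S)\to0$ and $J(S,A)\le\gamma(S)^{1+1/\kappa-o(1)}$. Here $1+1/\kappa=2/(1+\sigma)$.

### 2.3 Fixed Dimension and Unequal Shaking Parameters

Let $A\subset\mathbb R^d$ be convex with $\gamma(A)>0$. With a constant shaker, the proposal $\rho x+\sigma X'$ from $x\in A$ is accepted whenever $\sigma X'/(1-\rho)\in A$. This event has positive probability and does not depend on $x$, so [ADGL17, Theorem 8] gives geometric convergence. The situation changes as soon as two shaking parameters differ.

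**Theorem 4.** *Let $I=\{1,\dots,d\}$, and suppose that $\rho_-:=\min_h\rho_h<\rho_+:=\max_h\rho_h$. Put $\sigma_\pm=\sqrt{1-\rho_\pm^2}$ and*
$$\kappa_*:=\Big(\frac{\sigma_++\sigma_-}{\rho_+-\rho_-}\Big)^2 .$$

*(a) For every $\alpha\in(0,1)$, there is a half-space of probability $\alpha$ on which shaking with rejection has $\Delta_n\ge n^{-\kappa_*-o(1)}$.*

*(b) On every convex set $A$ with $\gamma(A)>0$, it has $\Delta_n=O(n^{-\kappa'})$ for all $\kappa'<\kappa_*$. Here the constant may depend on $A$ and $d$.*

For $(\rho_+,\rho_-)=(\rho,0)$ we have $\kappa_*=\kappa$. This is the mechanism behind Theorem 1. In high dimension, a convex function of many factors can be nearly Gaussian and yet be almost completely resampled by one shake. It then acts as a hidden coordinate with shaking parameter $0$.

## 3 Applications

### 3.1 The POP Estimator

Let $E=A_0\supset A_1\supset\dots\supset A_m$ with $\gamma(A_m)>0$. For $k<m$, POP runs a chain $(X_{k,i})_{i\ge0}$ with rejection on $A_k$, using independent innovations at each level. It takes $X_{0,0}\sim\gamma$, and it starts chain $k+1$ at the first state of chain $k$ that lies in $A_{k+1}$. Its output is
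$$p^{(N)}=\prod_{k=0}^{m-1}\frac1N\sum_{i=0}^{N-1}\mathbf 1_{A_{k+1}}(X_{k,i}).$$
These chains are in general not stationary. The next result transfers our bounds to them.

**Proposition 5.** *(a) If all the $A_k$ are convex, then in any dimension $\sqrt N\,(p^{(N)}/\gamma(A_m)-1)$ converges in law to a centered Gaussian variable. Its variance is bounded in terms of $\rho$, $m$ and $\gamma(A_m)$ only.*

*(b) If the shaker is constant and two successive levels are sets $A\supset A'$ as in Theorem 1, then $\mathbb P(p^{(N)}=0)\ge N^{-\kappa-o(1)}$. In particular, $N^{q/2}\,\mathbb E|p^{(N)}-\gamma(A_m)|^q\to\infty$ for $q>2\kappa$.*

For example, the fourth moment loses the Monte Carlo rate when $\rho>2\sqrt2/3\approx0.943$, although the limit law stays Gaussian.

### 3.2 Baskets of Many Assets

Let $\mathcal B_\alpha$ be the family of all sets
$$\Big\{x\in\mathbb R^d:\sum_{i=1}^dp_ie^{\nu_ix_i}\le K_{\rm strk}\Big\},\qquad d\ge1,\quad p_i,\nu_i>0,$$
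that have probability $\alpha$. These are the exercise regions of basket puts on independent Black–Scholes assets.

**Proposition 6.** *For the constant shaker and every $\alpha\in(0,1)$, we have $\sup_{A\in\mathcal B_\alpha}\Delta_n=n^{-\kappa+o(1)}$.*

Each of these chains converges geometrically, but the family is as slow as the class of all convex sets. The baskets in the proof contain one asset of low volatility and many assets whose volatility grows like $\sqrt{\log d}$.

### 3.3 Estimating Sensitivities

In [ADGL17, Proposition 1], the relative sensitivity of a rare event probability is written as $\pi(\mathcal I)$, where $\mathcal I$ is a Malliavin weight. For a convex event of probability at least $\alpha$, Theorem 3(d) gives
$$\mathbb E[e_N(\mathcal I)^2]\le C\,\|\mathcal I\|_{\mathbf L_r(\gamma)}^2/N,\qquad r>1+1/\sigma .$$
This applies to the weights computed in their Section 3.4, which are polynomials in Gaussian variables. Their general representation theorem only ensures that $\mathcal I$ is square integrable. By Theorem 1(c), square integrability of an integrand is not enough to give a mean squared error of order $1/N$.

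## 4 Conclusion

Over convex rare sets, the dimension-free convergence of shaking with rejection is polynomial, with exponent exactly $\kappa=(1+\sigma)/(1-\sigma)$. The central limit theorem survives in infinite dimension. Geometric convergence and the Monte Carlo rate for high moments do not.

We have not settled the endpoints $\kappa'=\kappa$, $q=2\kappa$ and $r=1+1/\sigma$. We have also not optimized the dependence of the constants on the probability of the event.

## A Proofs

### A.1 Proof of Theorem 1

We first find a trap in a half-plane, then reproduce it with baskets, and finally combine countably many baskets.

**Lemma 1.** *Let $L=\mathbf 1_A$, $A'\subset A$, $\theta=\pi(A')>0$ and $g=\mathbf 1_{A'}$. If $S\subset A\setminus A'$ satisfies $J(S,A)\le\theta\gamma(S)/(4N)$, then*
$$\mathbb P(X_0=\dots=X_N\in S)\ge\tfrac34\pi(S),\qquad \mathrm{Cov}(g(X_0),g(X_N))\ge\tfrac12\theta^2\pi(S).$$

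*Proof.* From $x$, the probability of moving within $N$ steps is at most $N\,\mathbb P(K(x,X')\in A)$. Its $\pi$-average over $S$ is at most $\theta/4$. This gives the first bound, and it shows that the average of $P^Ng$ over $S$ is at most $\theta/4$. By positivity of $P$ and Jensen's inequality,
$$\langle g-\theta,P^N(g-\theta)\rangle\ge\|P^Ng-\theta\|_2^2\ge(3\theta/4)^2\pi(S).\qquad\square$$

**Lemma 2.** *On $\mathbb R^2$, use the shaking parameters $(\rho_+,\rho_-)$ with $\rho_+>\rho_-$, and fix $\ell>0$. As $s\to\infty$, let $c=c(s)\to\sqrt{\sigma_+/\sigma_-}$ and $a=a(s)=o(s)$. Put $F(x)=x_1+cx_2$ and*
$$H_s=\{F\le a\},\qquad S_s=\{x_1>s,\ a-\ell<F\le a\},\qquad \tau=\frac{\sigma_++\sigma_-}{2\sigma_+}.$$
*Then*
$$\gamma(S_s)\ge e^{-(\tau+o(1))s^2},\qquad \frac{J(S_s,H_s)}{\gamma(S_s)}\le e^{-(\tau/\kappa_*-o(1))s^2}.\tag{A.1}$$

*Proof.* The part of $S_s$ where $x_1<s+1$ is a parallelogram of area $\ell/c$. On it, $|x|^2=(1+c^{-2}+o(1))s^2=(2\tau+o(1))s^2$, which gives the first bound.

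For $x\in S_s$, the Gaussian variable $F(K(x,X'))$ has mean
$$(\rho_+-\rho_-)x_1+\rho_-F(x)\ge(\rho_+-\rho_--o(1))s$$
and variance $\sigma_+^2+c^2\sigma_-^2\to\sigma_+(\sigma_++\sigma_-)$. The Gaussian tail bound gives the second inequality, because
$$\frac{(\rho_+-\rho_-)^2}{2\sigma_+(\sigma_++\sigma_-)}=\frac{\tau}{\kappa_*}.\qquad\square$$

For $\varepsilon>0$ and $s^2=(1+\varepsilon)\kappa_*\tau^{-1}\log N$, the bounds (A.1) become
$$\gamma(S_s)\ge N^{-(1+\varepsilon)\kappa_*-o(1)},\qquad J(S_s,H_s)/\gamma(S_s)\le N^{-1-\varepsilon+o(1)}.\tag{A.2}$$

Next, for $d\ge2$ and $c>0$, set $\nu=\frac12\sqrt{\log d}$ and define a convex function on $\mathbb R^{d+1}$ by
$$F_{d,c}(x)=d\,(e^{x_0/d}-1)+\frac c{\sqrt d}\sum_{i=1}^d\psi(x_i),\qquad \psi(y)=\frac{e^{\nu y-\nu^2/2}-1}{\sqrt{e^{\nu^2}-1}}.$$

**Lemma 3.** *Fix $c>0$ and $\bar\rho<1$. Compare the law of $(Y_0,F_{d,c}(Y),F_{d,c}(Y'))$ under the constant shaker $\rho$ with the law of $(Y_1,F(Y),F(Y'))$ under the planar shaker $(\rho,0)$, where $F(x)=x_1+cx_2$. As $d\to\infty$, the difference between the probabilities they give to a product of intervals tends to $0$, uniformly over such products and over $\rho\in[0,\bar\rho]$.*

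*Proof.* The pairs $(\psi(Y_i),\psi(Y_i'))$ are i.i.d., and their components are centered with variance $1$. Their correlation $(e^{\rho\nu^2}-1)/(e^{\nu^2}-1)$ tends to $0$ uniformly for $\rho\le\bar\rho$. Also
$$\mathbb E|\psi(Y_i)|^3\le\frac{e^{3\nu^2}+1}{(e^{\nu^2}-1)^{3/2}}=O(d^{3/8})=o(\sqrt d).$$
Take any sequence along which $d\to\infty$ and $\rho$ converges. By Lyapunov's theorem and the Cramér–Wold device, the two normalized sums converge to independent standard Gaussian variables. They are independent of $(Y_0,Y_0')$, and $d(e^{y/d}-1)\to y$ locally uniformly.

The two laws in the statement therefore have the same weak limit along this sequence. The limit has continuous marginals, so the convergence is uniform over products of intervals. Compactness of $[0,\bar\rho]$ gives the uniformity in $\rho$. $\square$

**Step 1: Construction of $\varphi$.** For $j\ge2$, write $2^k<j\le2^{k+1}$ and put $c_j=j2^{-k}-1\in(0,1]$. Choose $d_j$ so that the error in Lemma 3, with $c=c_j$ and $\bar\rho=1-1/j$, is at most $e^{-j^3}$. Split the coordinates of $\mathbb R^{\mathbb N}$ into blocks $x^{(j)}\in\mathbb R^{d_j+1}$, and define
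$$\varphi_j(x)=F_{d_j,c_j}(x^{(j)})-\sqrt j,\qquad \varphi=\sup_{j\ge2}\varphi_j .$$
This function is convex and lower semicontinuous. We have $\gamma(\varphi_j>-\sqrt j/2)\le e^{-j/16}+e^{-j^3}$, so $\varphi_j\to-\infty$ a.s. The supremum is therefore a.s. finite and attained. Each $\varphi_j$ has an atomless law, and hence so does $\varphi$.

**Step 2: The traps.** Fix $\rho$, $a$ and $a'$. For large $s$, take $k$ with $s\le2^k<2s$, and then $j\in(2^k,2^{k+1}]$ with $|c_j-\sqrt\sigma|\le1/s$. Thus $s<j<4s$. Define
$$S=\{x^{(j)}_0>s,\ a'<\varphi_j\le a\}\cap\{\varphi_i\le a\text{ for all }i\ne j\}\subset A\setminus A'.$$
Let $\omega\ge\gamma(A)$ be the probability of the second set in this intersection. Let $S_s,H_s$ be the planar sets of Lemma 2 for the shaker $(\rho,0)$, with $c=c_j$, level $a+\sqrt j=o(s)$ and $\ell=a-a'$. For this shaker, $\kappa_*=\kappa$. By independence of the blocks and the choice of $d_j$,
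$$\gamma(S)\ge\omega\big(\gamma(S_s)-e^{-s^3}\big),\qquad J(S,A)\le\omega\big(J(S_s,H_s)+e^{-s^3}\big).$$
So $(S,A)$ satisfies the bounds (A.1), and hence (A.2), with exponent $\kappa$.

**Step 3: Conclusion.** Lemma 1 applies for large $N$, and $\pi(S)\ge N^{-(1+\varepsilon)\kappa-o(1)}$. On the event $\{X_0=\dots=X_N\in S\}$ we have $e_N(g)=-\theta$. Since $\varepsilon$ is arbitrary, (a) and (b) follow.

On the same event, $e_N(\mathbf 1_S)=1-\pi(S)\ge\theta$. For $r\ge2$, the bounded linear map $f\mapsto\sqrt Ne_N(f)$ from $\mathbf L_r(\pi)$ to $\mathbf L_2(\mathbb P)$ thus has squared norm at least
$$\tfrac34\theta^2N\,\pi(S)^{1-2/r}\ge N^{1-(1+\varepsilon)\kappa(1-2/r)-o(1)}.$$
The condition $r<1+1/\sigma$ is equivalent to $\kappa(1-2/r)<1$. For small $\varepsilon$ these norms diverge, and the uniform boundedness principle gives (c). $\square$

### A.2 Proof of Theorem 2

Let $I=\{1,\dots,d\}$ and $R=\mathrm{diag}(\rho_h)$. For a process $w$, write $\|w\|^2=\int|w_t|^2dt$, and let $B+\int w$ denote the path $t\mapsto B_t+\int_0^tw$. For paths $\omega^0,\omega^1$ on $[0,1]$, define
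$$\Lambda(\omega^0,\omega^1)=R^{1/2}\omega^0_1+(\mathrm{Id}-R)^{1/2}\omega^1_1 .$$
If $B^0,B^1,B^2$ are independent Brownian motions, then $(\Lambda(B^0,B^1),\Lambda(B^0,B^2))$ has the law of $(Y,Y')$. We regard a list of Brownian motions as a single one by running them in succession. Adaptedness refers to that order.

The next two lemmas are standard (see [Föl85, Leh13]). We include proofs of the forms we need.

**Lemma 4.** *If $\gamma(S)=e^{-s^2/2}$, there is a drift $u=(u^0,u^1)$, adapted to $(B^0,B^1)$, such that*
$$\Lambda\big(B^0+\textstyle\int u^0,\ B^1+\int u^1\big)\in S\ \text{ a.s.},\qquad \mathbb E\|u\|^2=s^2,\qquad \mathrm{Var}(\|u\|^2)=4s^2 .$$

*Proof.* Let $W$ be a Brownian motion on $[0,2]$. Put $D_t=R^{1/2}$ for $t<1$ and $D_t=(\mathrm{Id}-R)^{1/2}$ for $t\ge1$. Let $\xi_t=\int_0^tD\,dW$ and $h(t,x)=\mathbb P(x+\xi_2-\xi_t\in S)$. For $t<2$, the function $h$ is positive and smooth in $x$, because $\mathrm{Id}-R$ is invertible. Set $u_t=D_t\nabla\log h(t,\xi_t)$.

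The measure $\mathbb P^*=\mathbb P(\cdot\mid\xi_2\in S)$ has density process $h(t,\xi_t)/\gamma(S)$. By Girsanov's theorem, $B=W-\int u$ is a $\mathbb P^*$-Brownian motion on $[0,2)$, and
$$\log h(t,\xi_t)+\frac{s^2}2=\int_0^tu\cdot dB+\frac12\int_0^t|u|^2 .$$
Since $h\le1$, localization gives $\mathbb E^*\|u\|^2\le s^2$. By martingale convergence, $h(t,\xi_t)\to1$ $\mathbb P^*$-a.s. as $t\to2$. Hence $\|u\|^2=s^2-2\int_0^2u\cdot dB$, which gives both moments.

Finally, $d\xi=D\,dB+D^2\nabla\log h(t,\xi)\,dt$, and this drift is locally Lipschitz in space on $[0,2)$. By pathwise uniqueness, $u$ is adapted to $B$. $\square$

**Lemma 5.** *Let $B$ be a Brownian motion on a bounded interval, and let $w$ be progressively measurable with $\mathbb E\|w\|^2<\infty$. For a set $\Gamma$ of paths, let $m=\mathbb P(B\in\Gamma)$ and $p=\mathbb P(B+\int w\in\Gamma)$.*

*(i) We have $p\log(1/m)\le\log2+\frac12\mathbb E\|w\|^2$. If $p=1$, the term $\log2$ can be omitted.*

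*(ii) If $m\le e^{-z^2/2}$ and $0<\ell<z$, then $p\le\mathbb P(\|w\|>\ell)+e^{-(z-\ell)^2/2}$.*

*Proof.* The law of $B+\int w$ has relative entropy at most $\frac12\mathbb E\|w\|^2$ with respect to Wiener measure [Leh13, Proposition 1]. This entropy is at least $p\log\frac pm+(1-p)\log\frac{1-p}{1-m}$, which gives (i).

For (ii), switch $w$ off when its energy reaches $\ell^2$. This changes the path only on $\{\|w\|>\ell\}$, so it suffices to treat the case $\|w\|\le\ell$. Then $W=B+\int w$ is a Brownian motion under a measure $\mathbb Q$ with $d\mathbb P/d\mathbb Q=\exp(\int w\cdot dW-\frac12\|w\|^2)$. For $r>1$, the $\mathbf L_r(\mathbb Q)$ norm of this density is at most $e^{(r-1)\ell^2/2}$. Hölder's inequality gives $p\le m^{1-1/r}e^{(r-1)\ell^2/2}$. Take $r=z/\ell$. $\square$

**Step 1: The drift.** Let $(u^0,u^1)$ and $(v^0,v^1)$ be the drifts of Lemma 4 for $S$ and for $A$. Define $u^2,v^2$ as $u^1,v^1$ with $B^2$ in place of $B^1$. Almost surely,
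$$\xi_i:=\Lambda\big(B^0+\textstyle\int u^0,B^i+\int u^i\big)\in S\quad(i=1,2),\qquad \zeta:=\Lambda\big(B^0+\int v^0,B^2+\int v^2\big)\in A .$$
Put $G=R^{1/2}(\mathrm{Id}-R)^{-1/2}$, $U=G\int_0^1u^0_t\,dt$ and $V=G\int_0^1v^0_t\,dt$. The vectors $U,V$ are functions of $B^0$. A constant drift $U$ on the second argument of $\Lambda$ has the same effect as the drift $u^0$ on the first, and likewise for $V$ and $v^0$.

With $k=(1+\lambda^2)/(1+\lambda)$, define
$$w^0=ku^0,\qquad w^1=u^1+(1-k)U,\qquad w^2=\lambda u^2+(\lambda-k)U+(1-\lambda)(v^2+V).$$
The drift $w=(w^0,w^1,w^2)$ is adapted to $(B^0,B^1,B^2)$. By linearity of $\Lambda$,
$$\Lambda\big(B^0+\textstyle\int w^0,B^1+\int w^1\big)=\xi_1\in S,$$
$$\Lambda\big(B^0+\textstyle\int w^0,B^2+\int w^2\big)=\lambda\xi_2+(1-\lambda)\zeta=:\chi\in M .$$

**Step 2: Its energy.** We use the identities
$$\frac\rho{1-\rho}=\frac{2\lambda}{(1-\lambda)^2},\qquad \frac{(1-\lambda)^2}{1-\rho}=1+\lambda^2=\frac2{1+\sigma}.$$
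Write $w=w'+w''$ with $w''=(0,0,(1-\lambda)(v^2+V))$. The triples $(u^0,U,u^1)$ and $(u^0,U,u^2)$ have the same law, so
$$\begin{aligned}\mathbb E\|w'\|^2={}&k^2\,\mathbb E\|u^0\|^2+(1+\lambda^2)\,\mathbb E\|u^1\|^2+\big[(1-k)^2+(\lambda-k)^2\big]\mathbb E|U|^2\\&+2\big[(1-k)+\lambda(\lambda-k)\big]\,\mathbb E\Big[U\cdot\int_0^1u^1_t\,dt\Big].\end{aligned}$$
The coefficient of the last term vanishes by the choice of $k$. Moreover, $|U|^2\le\frac\rho{1-\rho}\|u^0\|^2$ and
$$k^2+\frac\rho{1-\rho}\big[(1-k)^2+(\lambda-k)^2\big]=\frac{(1+\lambda^2)^2+2\lambda(1+\lambda^2)}{(1+\lambda)^2}=1+\lambda^2 .$$
Hence $\mathbb E\|w'\|^2\le(1+\lambda^2)s^2$.

By the Cauchy–Schwarz inequality,
$$\|v^2+V\|^2\le\Big(\|v^2\|+\sqrt{\tfrac\rho{1-\rho}}\,\|v^0\|\Big)^2\le\frac{\|v^0\|^2+\|v^2\|^2}{1-\rho}.\tag{A.3}$$
Therefore $\mathbb E\|w''\|^2\le(1+\lambda^2)b^2$, and the triangle inequality gives
$$\tfrac12\,\mathbb E\|w\|^2\le\frac{(s+b)^2}{1+\sigma}.$$
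The set of path triples whose two images under $\Lambda$ lie in $S\times M$ has Wiener measure $J(S,M)$. Lemma 5(i) with $p=1$ proves (2.1).

**Step 3: Avoiding $T$.** The point $\chi$ is also the image under $\Lambda$ of $(B^0,B^2)$ with the adapted drift $\lambda(u^0,u^2)+(1-\lambda)(v^0,v^2)$. By Lemma 4 and the inequalities of Chebyshev and Markov,
$$\mathbb P\big(\|(u^0,u^2)\|>(1+\delta)s\big)\le\frac1{\delta^2s^2},\qquad \mathbb P\big(\|(v^0,v^2)\|>\delta s\big)\le\frac{b^2}{\delta^2s^2}.$$
Outside these two events, the drift has norm at most $(\lambda+2\delta)s$. Apply Lemma 5(ii) with $\ell=(\lambda+2\delta)s$ and $z=\sqrt\lambda\,s=(\lambda+3\delta)s$. This gives
$$\mathbb P(\chi\in T)\le\frac{1+b^2}{\delta^2s^2}+e^{-\delta^2s^2/2}\le\eta .$$
So $(\xi_1,\chi)\in S\times(M\setminus T)$ with probability at least $1-\eta$, and Lemma 5(i) proves (2.2).

**Step 4: Convex sets in any dimension.** If $A$ is convex and $S\subset A$, then $\lambda S+(1-\lambda)A\subset A$. This settles the case of finite $I$.

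Let $I=\mathbb N$. For $x\in\mathbb R^d$, let $h_d(x)$ be the Gaussian measure of the section of $A$ at $x$. Gaussian measures are log-concave [Bor74]: $\gamma(C)\ge\gamma(C_0)^{1-t}\gamma(C_1)^t$ whenever $C\supset(1-t)C_0+tC_1$. Applied to the sections, this shows that $h_d$ is log-concave. So the cylinder $A_d=\{h_d>1/2\}$ is convex, and $\gamma(A_d\triangle A)\to0$ by martingale convergence.

Approximate $S$ and $T$ in measure by cylinders $S_d\subset A_d$ and $T_d$ in the first $d$ coordinates. After removing from $T_d$ a cylinder whose measure tends to $0$, we may assume that $\gamma(T_d)\le\gamma(S_d)^\lambda$. Both inequalities now pass to the limit, because
$$|J(S,T)-J(S',T')|\le\gamma(S\triangle S')+\gamma(T\triangle T').\qquad\square$$

**Remark A.1.** The simpler drift $(0,\ u^1+U,\ v^2+V)$ produces the pair $(\xi_1,\zeta)\in S\times A$. With (A.3) and Lemma 5(i), it recovers a known consequence of [Bor82]:
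$$J(S,A)\ge(\gamma(S)\gamma(A))^{1/(1-\rho)}.\tag{A.4}$$
By cylinder approximation, this holds for arbitrary sets in any dimension.

### A.3 Proof of Theorem 3

For a set $A$, write $\mathcal D_A(f)=\frac12\mathbb E\big[(f(Y)-f(Y'))^2\,\mathbf 1_A(Y)\mathbf 1_A(Y')\big]$.

**Lemma 6.** *Let $\beta\ge1$, $\mu\in(0,1)$ and $0<m_0\le\gamma(A)$, with $m_0^{1-\mu}\le1/4$. Assume that*
$$J(S,A\setminus T)\ge\gamma(S)^\beta\quad\text{whenever } S\subset A,\ \ \gamma(S)\le m_0,\ \ \gamma(T)\le\gamma(S)^\mu.\tag{A.5}$$
*If $f\ge0$ vanishes on a subset of $A$ of measure at least $\alpha_0>0$, then for $0<p<2/\beta$,*
$$\int_Af^p\,d\gamma\le C(\rho,\alpha_0,m_0,\beta,p)\,\mathcal D_A(f)^{p/2}.$$

*Proof.* Let $D=(2\mathcal D_A(f))^{1/2}$ and $f^*(m)=\inf\{t\ge0:\gamma(A\cap\{f>t\})\le m\}$. Fix $m\le m_0$. Since $\gamma$ is atomless, there is a set $S\subset A\cap\{f\ge f^*(m)\}$ of measure $m$. The set $T=A\cap\{f>f^*(m^\mu)\}$ has measure at most $m^\mu$. Restricting the expectation in $\mathcal D_A(f)$ to $S\times(A\setminus T)$ and using (A.5), we get
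$$f^*(m)-f^*(m^\mu)\le D\,m^{-\beta/2}.$$
Iterate along $m,m^\mu,m^{\mu^2},\dots$ until the sequence exceeds $m_0$. The right-hand sides shrink by a factor of at least $2$ at each step, because $m_0^{1-\mu}\le1/4$. Since $f^*$ is nonincreasing,
$$f^*(m)\le f^*(m_0)+2D\,m^{-\beta/2}\qquad\text{for all }m\in(0,1).$$
Next, apply (A.4) to $A\cap\{f\ge f^*(m_0)\}$ and $A\cap\{f=0\}$. This gives $f^*(m_0)^2(m_0\alpha_0)^{1/(1-\rho)}\le D^2$. The lemma follows from $\int_Af^pd\gamma=\int_0^1f^*(m)^pdm$ and $p\beta<2$. $\square$

**Proof of (a).** Let $Z=\int L\,d\gamma\in[\alpha,1]$ and $A_t=\{L>t\}$. Then
$$Z\,\mathcal E(f)=\int_0^1\mathcal D_{A_t}(f)\,dt,\qquad \gamma(A_{\alpha/2})\ge\alpha/2.$$
Choose $\beta\in(2/(1+\sigma),\,2/p)$. By (2.2), every $A_t$ with $t\le\alpha/2$ satisfies (A.5) with $\mu=\lambda$ and a common $m_0=m_0(\rho,\alpha,\beta)$.

Let $c$ be a median of $f$ under $\gamma(\cdot\mid A_{\alpha/2})$. Each of the functions $(f-c)_\pm$ vanishes on a subset of $A_{\alpha/2}$ of measure at least $\alpha/4$, and $\mathcal D_{A_t}((f-c)_\pm)\le\mathcal D_{A_t}(f)$. Since $A_t$ decreases with $t$, Lemma 6 and Jensen's inequality give
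$$Z\|f-c\|_p^p\le\frac2\alpha\int_0^{\alpha/2}\!\!\int_{A_t}|f-c|^p\,d\gamma\,dt\le\frac{2C}\alpha\int_0^{\alpha/2}\mathcal D_{A_t}(f)^{p/2}\,dt\le C'\mathcal E(f)^{p/2}.$$
To conclude, note that $\|f-\pi(f)\|_p\le2\|f-c\|_p$.

**Proof of (b).** We follow the classical argument of [Lig91]. For $g:E\to[0,1]$, put $f_n=P^ng-\pi(g)$ and $v_n=\|f_n\|_2^2$. Since $|f_n|\le1$ and $p<2$, we have $v_n\le\|f_n\|_p^p$. Positivity of $P$ and part (a) give
$$v_n-v_{n+1}=\langle f_n,(\mathrm{Id}-P^2)f_n\rangle\ge\mathcal E(f_n)\ge C^{-1}v_n^{1+\vartheta},\qquad \vartheta=2/p-1.$$
By convexity of $x\mapsto x^{-\vartheta}$, we get $v_{n+1}^{-\vartheta}-v_n^{-\vartheta}\ge\vartheta/C$ as long as $v_{n+1}>0$. Hence $v_n\le(C/(\vartheta n))^{1/\vartheta}$.

Write $P^n=P^{\lfloor n/2\rfloor}P^{\lceil n/2\rceil}$. Self-adjointness and the Cauchy–Schwarz inequality give $\Delta_n\le C'n^{-1/\vartheta}$. As $p\uparrow1+\sigma$, the exponent $1/\vartheta=p/(2-p)$ tends to $\kappa$.

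**Proof of (c).** We use [DD03, Proposition 4]: if $\zeta_1,\dots,\zeta_N$ are centered and square integrable, with natural filtration $(\mathcal F_i)$, then for $q\ge2$,
$$\Big\|\sum_{i=1}^N\zeta_i\Big\|_q^2\le2q\sum_{i=1}^N\max_{i\le l\le N}\Big\|\zeta_i\sum_{j=i}^l\mathbb E[\zeta_j\mid\mathcal F_i]\Big\|_{q/2}.$$
Take $\zeta_i=\bar g(X_{i-1})$, where $\bar g=g-\pi(g)$. We have $|P^n\bar g|\le1$. Testing against $\mathbf 1_{\{P^n\bar g>0\}}$ gives $\|P^n\bar g\|_1\le2\Delta_n$. By the Markov property and Jensen's inequality, $\|\mathbb E[\zeta_j\mid\mathcal F_i]\|_{q/2}\le(2\Delta_{j-i})^{2/q}$. Therefore
$$\|e_N(g)\|_q^2\le\frac{2q}N\sum_{n=0}^{N-1}(2\Delta_n)^{2/q}.$$
Now apply (b) with an exponent in $(\kappa',\kappa)$ different from $q/2$.

**Proof of (d).** The conjugate exponent $p$ of $r$ lies in $(1,1+\sigma)$. Let $f=\sum_{n<N}P^n\bar g$. By positivity, $\mathcal E(f)=\langle f,\bar g-P^N\bar g\rangle\le\langle f,\bar g\rangle$. Hölder's inequality and (a) give
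$$\langle f,\bar g\rangle^2\le C\|\bar g\|_r^2\,\mathcal E(f)\le C\|\bar g\|_r^2\,\langle f,\bar g\rangle .$$
Thus the series $\sum_{n\ge0}\langle\bar g,P^n\bar g\rangle$, whose terms are nonnegative, is at most $C\|\bar g\|_r^2$. The quantity $N\,\mathbb E[e_N(g)^2]$ is at most twice this series.

By (a), the chain is ergodic. The central limit theorem then follows from [KV86], which gives it for every stationary, ergodic, reversible chain for which this series converges. $\square$

### A.4 Proof of Theorem 4

**Proof of (a).** Use the half-space $\{F\le a\}$ of Lemma 2 in two coordinates that carry $\rho_+$ and $\rho_-$. Take $c=\sqrt{\sigma_+/\sigma_-}$ and $\ell=1$, and let $a$ be the $\alpha$-quantile of $F$. Then apply (A.2) and Lemma 1 with $A'=\{F\le a-1\}$.

**Proof of (b).** Let $\mu=(\rho_+\sigma_-+\rho_-\sigma_+)/(\sigma_++\sigma_-)\in(0,1)$. The function $r\mapsto(r-\mu)/\sqrt{1-r^2}$ is increasing, and it equals $\pm\kappa_*^{-1/2}$ at $\rho_\pm$. Hence
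$$\frac{(\rho_h-\mu)^2}{1-\rho_h^2}\le\frac1{\kappa_*}\quad\text{for all }h.\tag{A.6}$$
The set $A$ is convex with positive measure, so it contains a ball $B$. Let $S\subset A$ with $\gamma(S)=e^{-s^2/2}$, and let $\gamma(T)\le\gamma(S)^\mu$. Since $d$ is fixed, for large $s$ at least half the mass of $S$ lies in $\{|x|\le s+1\}$.

For such a point $x\in S$, the ball $B_x=\mu x+(1-\mu)B$ lies in $A$, and its volume does not depend on $x$. On $B_x$, the density of $\gamma$ is at least $e^{-\mu^2s^2/2-O(s)}$. The volume of $T\cap B_x$ is therefore at most $e^{-(\mu-\mu^2)s^2/2+O(s)}$, which tends to $0$.

By (A.6), the density of $K(x,X')$ on $B_x$ is at least $e^{-s^2/(2\kappa_*)-O(s)}$. Consequently, uniformly in $S$ and $T$,
$$J(S,A\setminus T)\ge e^{-(1+1/\kappa_*)s^2/2-O(s)}.$$
So (A.5) holds for every $\beta>1+1/\kappa_*$ and a suitable $m_0$.

Note that $\kappa_*>1$, since $\sigma_-\ge1-\rho_->\rho_+-\rho_-$. Lemma 6, applied on both sides of a median, gives the inequality of Theorem 3(a) for $1<p<2\kappa_*/(1+\kappa_*)$. The proof of Theorem 3(b) turns it into the decay exponent $p/(2-p)$, which tends to $\kappa_*$. $\square$

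### A.5 Proof of Propositions 5 and 6

#### A.5.1 Proof of Proposition 5

(a) Let $\pi_k=\gamma(\cdot\mid A_k)$. The law of $X_{k,0}$ is absolutely continuous with respect to $\pi_k$. This is clear for $k=0$. If it holds for $k$, then it holds for every $X_{k,i}$, and by ergodicity chain $k$ hits $A_{k+1}$ a.s. So it holds for $k+1$.

Fix $k$ and $t\in\mathbb R$, and let $P$ be the kernel of level $k$. Let $\Psi_N(x)$ be the characteristic function at $t$ of $\sqrt Ne_N(\mathbf 1_{A_{k+1}})$ when the chain starts from $x$. Shifting time by $j$ steps gives $|\Psi_N-P^j\Psi_N|\le2|t|j/\sqrt N$. Treating real and imaginary parts separately gives $\|P^j\Psi_N-\pi_k(\Psi_N)\|_1\le8\Delta_j$. By Theorem 3(d), $\pi_k(\Psi_N)\to e^{-t^2V_k/2}$ for some $V_k\le C(\rho,\gamma(A_m))$.

Let $N\to\infty$ and then $j\to\infty$. We find that $\Psi_N\to e^{-t^2V_k/2}$ in $\mathbf L_1(\pi_k)$. By absolute continuity and boundedness, $\Psi_N(X_{k,0})$ has the same limit in $\mathbf L_1(\mathbb P)$.

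Now condition on the earlier chains, working from the last level to the first. This shows that the $m$ normalized errors converge jointly to independent Gaussian variables with variances $V_k$. The delta method gives the claim, with variance $\sum_{k<m}V_k/\pi_k(A_{k+1})^2$.

(b) Let $A_k=A$ and $A_{k+1}=A'$. With probability $\gamma(A)$ we have $X_{0,0}\in A$, and then $X_{k,0}=X_{0,0}$. Conditionally on this event, chain $k$ is stationary. On the event of Theorem 1(b), the $k$-th factor of $p^{(N)}$ vanishes. $\square$

#### A.5.2 Proof of Proposition 6

The upper bound is Theorem 3(b). For the lower bound, take $c=\sqrt\sigma$ and choose $a_d$ with $\gamma(F_{d,c}\le a_d)=\alpha$. Put
$$A=\{F_{d,c}\le a_d\}\in\mathcal B_\alpha,\qquad A'=\{F_{d,c}\le a_d-1\},\qquad S=\{x_0>s\}\cap(A\setminus A').$$
Fix $\varepsilon>0$ and a large $N$, and take $s$ as in (A.2) for the planar shaker $(\rho,0)$. Let $d\to\infty$. By Lemma 3, the level $a_d$ and the quantities $\gamma(S)$, $J(S,A)$ and $\gamma(A')$ converge to their planar counterparts.

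By (A.2), the limits satisfy the hypothesis of Lemma 1 with strict inequality. So the hypothesis also holds for all large $d$, and
$$\sup_{A\in\mathcal B_\alpha}\Delta_N\ge N^{-(1+\varepsilon)\kappa-o(1)}.$$
Since $\varepsilon$ is arbitrary, the proof is complete. $\square$
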